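\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}[propo]{Theorem}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\eps{\varepsilon}
\def\cF{{\cal F}}
\def\cB{{\cal B}}
\def\cE{{\cal E}}
\def\cG{{\cal G}}
\def\cost{{\sf cost}}
\def\Breg{B_{\rm reg}}
\def\Var{{\rm Var}}
\def\artanh{\operatorname{artanh}}

\begin{document}

\title{The Exact Budget of Non-adaptive Crowdsourcing:\\ When Random Regular Graphs Can and Cannot Be Beaten}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karger, Oh and Shah showed that assigning tasks to workers by a random regular graph comes within a constant factor of the smallest possible budget. We determine that budget exactly, over all non-adaptive allocations and all estimators, at a fixed target error $\eps$. The result is asymptotic: the quality $q$ of the crowd tends to zero and the batch size $r$ tends to infinity, at arbitrary relative rates.

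For every $\eps\le1/40$, the minimax number of queries per task is $(1+o(1))\big(s/q+s/(\phi(s)rq^2)\big)$. Here $\sqrt s$ is the upper $\eps$-quantile of a standard Gaussian $Z$, and $\phi(s)=\E\tanh^2(s+\sqrt sZ)$. Random regular graphs attain this budget. For larger $\eps$ we give an exact variational formula, valid when $rq\to0$ or when highly informative workers carry a vanishing share of the quality. In that range regular graphs can lose an unbounded factor, and their phase transition disappears under the best allocation. The main tool is a converse showing that density evolution limits the accuracy on every allocation graph, whatever its degrees and its short cycles.
\end{abstract}

\section{Introduction}

\noindent{\bf Background.}
A taskmaster who buys labels from an anonymous crowd must decide which tasks to bundle for each worker, and how to combine the answers. Karger, Oh and Shah \cite{KOS} proposed a random regular graph for the first decision and a linear message-passing algorithm for the second. They proved that this pair is optimal up to a constant factor when batches are large enough, and read this as evidence that irregular graphs have little to offer. They also observed a phase transition. They asked whether the transition is intrinsic, and whether their constant can be improved.

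A bound that is loose by a constant cannot tell us whether the random regular graph is the right design. For that we need a lower bound that has the correct constant and holds for every graph. This paper proves such a bound and a matching upper bound.

\vspace{0.2cm}
\noindent{\bf Setup.}
The model is that of \cite{KOS}. There are $m$ tasks with unknown labels $t_i\in\{\pm1\}$. A non-adaptive allocation is a possibly random bipartite graph in which worker $j$ receives a set $\partial j$ of at most $r$ tasks. We write $\partial i$ for the set of workers on task $i$. Worker $j$ has a reliability $p_j$, and we put $\theta_j=2p_j-1$. Given the labels and the reliabilities, the answers $A_{ij}\in\{\pm1\}$ are independent with means $t_i\theta_j$. The $\theta_j$ are drawn independently from a distribution on $[-1,1]$, called the crowd. Let
\[
\cF_q=\big\{\text{crowds with }\E[\theta^2]=q,\ \E[\theta]>0\big\},\qquad
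\cF_{q,\kappa}=\big\{\text{crowds in }\cF_q\text{ with }\E[\theta^4]\le\kappa q\big\}.
\]
Thus $\cF_{q,1}=\cF_q$. A small $\kappa$ says that little of the quality $q$ comes from workers with $|\theta|$ of order one.

A scheme is an allocation together with an estimator $\hat t$. Its error is $\max_t\frac1m\sum_i\prob(\hat t_i\ne t_i)$. For a class $\cF$ of crowds, the {\em minimax budget} $\ell^*(\cF,r,\eps)$ is the infimum of those $\ell$ for which one sequence of schemes, using at most $m\ell$ queries, has $\limsup_{m\to\infty}$ of the error at most $\eps$ on each crowd in $\cF$. Throughout, $\eps\in(0,1/2)$ is fixed and $o(1)$ refers to the limit $q\to0$, $r\to\infty$. We set
\[
\rho=rq,\qquad \ell_0=\frac1q+\frac1{rq^2},
\]
and assume nothing about $\rho$ unless we say so.

Our formulas involve the channel that outputs $\sqrt s\,t+Z$, where $t$ is a uniform sign and $Z$ is standard Gaussian. Its error probability and the second moment of its posterior mean are
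\[
\cE(s)=\prob(Z>\sqrt s),\qquad \phi(s)=\E\tanh^2(s+\sqrt sZ).
\]
We define $s_\eps$ by $\cE(s_\eps)=\eps$.

\vspace{0.2cm}
\noindent{\bf Prior work.}
The model goes back to Dawid and Skene \cite{DS}. In \cite{KOS} it is shown that $(24+8/((r-1)q))\,q^{-1}\log(2/\eps)$ queries per task suffice, and that $\ell$ queries per task leave a worst-case error of at least $\frac12(1-q)^\ell$. That lower bound comes from an oracle that knows every $\theta_j$, so it does not depend on $r$. Khetan and Oh \cite{KO} extended the order-wise theory to tasks of varying difficulty. Gao, Lu and Zhou \cite{GLZ} found the exact exponent of a vanishing error when the reliabilities are known or can be estimated consistently.

Exact results at a non-vanishing error have been obtained for prescribed graphs. Liu, Peng and Ihler \cite{LPI} introduced belief propagation for this problem. Ok, Oh, Shin and Yi \cite{OOSY} proved that it is the optimal estimator on a random regular graph of large task degree. Schmidt and Zdeborov\'a \cite{SZ} computed the Bayes error on dense random graphs, using Miolane's theorem on rank-one matrix estimation \cite{Mio}. For rank-one estimation with inhomogeneous noise, there are exact formulas for block-structured profiles \cite{BR,GKKZ} and bounds on the threshold for general profiles \cite{DK}. Information percolation \cite{AB,PW} applies to arbitrary graphs, but it compares with an erasure model and does not give the error above the threshold. None of these works finds the best allocation.

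\vspace{0.2cm}
\noindent{\bf Contributions.}
We prove that for every $\eps\le1/40$,
\begin{equation}\label{eq:headline}
\ell^*(\cF_q,r,\eps)=(1+o(1))\Big(\frac{s_\eps}{q}+\frac{s_\eps}{\phi(s_\eps)\,rq^2}\Big),
\end{equation}
and that a random regular graph with a small seed attains this value. At $\eps=0.01$, the budget is about $5.41/q+5.58/(rq^2)$. The bounds of \cite{KOS} place it between $3.9/q$ and about $127/q+42/(rq^2)$.

Formula \eqref{eq:headline} is a special case of a variational formula over degree profiles (Theorem~\ref{thm:exact}). The variational formula is a lower bound for every $\eps$. It is exact for every $\eps$ when $\min\{\kappa,\rho\}\to0$. At large $\eps$ the best profiles are irregular, and they gain an unbounded factor over every task-regular graph (Proposition~\ref{pro:profile}).

The main technical step is Lemma~\ref{lem:de}. It says that the density evolution equations hold as inequalities, node by node, on every graph. We prove it by giving the estimator a little side information that decouples the answers around each node. This adapts Montanari's perturbation argument \cite{Mon}, which he used on sparse random graphs; see also \cite{RT}. Here the size of the neighborhoods takes the place of the randomness of the graph.

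\section{Main result}

\subsection{Algorithm}\label{sec:algorithm}

A {\em profile} is a random variable $S\ge0$ that takes finitely many values and has $\E[S]>0$. It describes the signal-to-noise ratio that we intend to give to a random task. Define
\[
\chi(S)=\frac{\E[S\phi(S)]}{\E[S]},\qquad
\cost_\rho(S)=\E[S]\Big(1+\frac1{\rho\,\chi(S)}\Big),\qquad
\psi(x)=\frac{q\rho x}{1+\rho x}.
\]
Informally, $\chi$ measures how well the task on a random edge is known, and $\psi(x)$ is the signal-to-noise ratio of one answer when the rest of the batch is known to level $x$. The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(1)=1/\ell_0$. Also $\E[S]/\psi(\chi(S))=\cost_\rho(S)/q$.

\vspace{0.2cm}
\noindent{\bf Task allocation.}
Fix a profile $S$ and a seed fraction $\eta\in(0,1)$. Put $\chi=\chi(S)$ and $g=\lceil\eta r\rceil$. Call the first $r$ tasks {\em pilot tasks}, and give all of them to $\lfloor\sqrt m\rfloor$ pilot workers.

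For each value $s$ of $S$, a fraction $\prob(S=s)$ of the other tasks receives the degree $d(s)=\lceil s/\psi(\chi)\rceil$. Every other worker receives the first $g$ pilot tasks and $r-g$ non-pilot tasks. The latter are chosen by a uniformly random matching of half-edges, as for irregular codes \cite{RU}. Rounding and repeated edges affect a vanishing fraction of the tasks as $m\to\infty$, and may be handled arbitrarily.

\vspace{0.2cm}
\noindent{\bf Inference algorithm.}
Label the pilot tasks by the majority vote of the pilot workers. Define $\hat f$ by letting $\binom rc\hat f(c)$ be the fraction of pilot workers who agree with exactly $c$ of these labels. Then run the belief propagation of \cite{LPI}, with $\hat f$ in place of the unknown $f(c)=\E[p^c(1-p)^{r-c}]$.

Explicitly, start from $u_{i\to j}=0$ on non-pilot tasks, and hold $u_{i\to j}=\hat t_i$ on pilot tasks. One iteration computes
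\[
a_{j\to i}=\frac{\E_J[\hat f(J+1)-\hat f(J)]}{\E_J[\hat f(J+1)+\hat f(J)]}
\qquad\text{and then}\qquad
u_{i\to j}=\frac{\Pi_+-\Pi_-}{\Pi_++\Pi_-}.
\]
Here $J$ is a sum of independent Bernoulli variables with means $(1+A_{i'j}u_{i'\to j})/2$ for $i'\in\partial j\setminus i$, and $\Pi_\pm=\prod_{j'\in\partial i\setminus j}(1\pm A_{ij'}a_{j'\to i})$. We read $0/0$ as $0$. Stop after $k_{\max}$ iterations, where $k_{\max}$ is the least integer with $(1-\eta)^{k_{\max}}\le1-\chi$. Output the sign of $\Pi_+-\Pi_-$, with the products now taken over all of $\partial i$. All ties are broken at random.

The scheme uses no information about the crowd other than $q$. Its running time is linear in $m$.

\subsection{Performance guarantee}

\begin{thm}\label{thm:upper}
Fix $S$ and $\eta$. Let $q\to0$ and $r\to\infty$, and let the crowd vary arbitrarily in $\cF_q$. Suppose that
\begin{itemize}
\item[$(i)$] every value of $S$ is at least $1+2\sqrt2$, or
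\item[$(ii)$] $\min\{\rho,\E[\theta^4]/q\}\to0$.
\end{itemize}
Then, in the limit $m\to\infty$, the scheme of Section~\ref{sec:algorithm} uses $(1+o(1))\,\cost_\rho(S)/((1-\eta)q)$ queries per task and has error at most $\E[\cE(S)]+o(1)$.
\end{thm}

The best cost over all profiles, and the cost of the constant profile, are
\[
B(\eps,\rho)=\inf\big\{\cost_\rho(S):\ \E[\cE(S)]\le\eps\big\},\qquad
\Breg(\eps,\rho)=s_\eps+\frac{s_\eps}{\rho\,\phi(s_\eps)}.
\]

\subsection{Fundamental limit for arbitrary allocations}

Let $\cB_q$ be the crowd in which $p$ has the beta distribution with parameters $\frac{1+q}{2q}$ and $\frac{1-q}{2q}$. It satisfies
\[
\E[\theta]=\E[\theta^2]=q,\qquad \E[\theta^4]=\frac{3q^2}{1+2q}.
\]
Hence $\cB_q\in\cF_{q,\kappa}$ whenever $\kappa\ge3q$. On this crowd no graph does better than the best profile, even if the crowd is known.

\begin{thm}\label{thm:lower}
For every $\eps\in(0,1/2)$ and $\delta>0$ there are $q_0>0$ and $r_0$ such that the following holds for all $q\le q_0$, all $r\ge r_0$ and all $m$. If a non-adaptive scheme uses at most $m\ell$ queries and has error at most $\eps$ on $\cB_q$, then
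\[
\ell\ \ge\ (1-\delta)\,B(\eps,rq)/q.
\]
If in addition no task is assigned to more than $\ell$ workers, then $\ell\ge(1-\delta)\Breg(\eps,rq)/q$.
\end{thm}

The two bounds together give the minimax budget.

\begin{thm}\label{thm:exact}
Fix $\eps\in(0,1/2)$. Let $q\to0$ and $r\to\infty$, with $3q\le\kappa\le1$. If $\eps\le1/40$, or if $\min\{\kappa,rq\}\to0$, then
\[
\ell^*(\cF_{q,\kappa},r,\eps)=(1+o(1))\,B(\eps,rq)/q.
\]
\end{thm}

\subsection{Regular versus irregular graphs}

Put $\gamma(x)=\rho x^2+2x-1$. Its positive root is $x_*=1/(1+\sqrt{1+\rho})$.

\begin{propo}\label{pro:profile}
Let $\rho>0$, $s=s_\eps$ and $x=\phi(s)$.
\begin{itemize}
\item[$(a)$] If $\gamma(x)\ge4/5$, then $B(\eps,\rho)=\Breg(\eps,\rho)$. This holds for every $\rho$ when $\eps\le1/40$.
\item[$(b)$] If $\gamma(x)<0$, then $B(\eps,\rho)\le s(1-x)(1+\sqrt{1+\rho})^2/\rho<\Breg(\eps,\rho)$.
\item[$(c)$] As $\eps\uparrow1/2$ with $\rho$ fixed, $\Breg(\eps,\rho)\to1/\rho$, whereas
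\[
B(\eps,\rho)\sim\frac{(1+\sqrt{1+\rho})^2}{\rho}\;2\pi\Big(\frac12-\eps\Big)^2.
\]
\end{itemize}
\end{propo}

Part $(a)$ and Theorem~\ref{thm:exact} give \eqref{eq:headline}. The design behind part $(b)$ turns a few tasks into hubs of very large degree. Their labels become almost certain, and they then serve to grade the workers. As $\rho\to0$, the condition in $(b)$ becomes $\phi(s_\eps)<1/2$, which is roughly $\eps>0.18$.

\subsection{Discussion}\label{sec:discuss}

\noindent{\bf The phase transition.}
Since $\phi(s)<s$, the second part of Theorem~\ref{thm:lower} shows that the error on $\cB_q$ tends to $1/2$ on every graph whose task degrees are at most $1/(rq^2)$. This is the threshold observed in \cite{KOS}. By Proposition~\ref{pro:profile}$(c)$, the transition comes from the equal degrees. When only the average degree is constrained, the budget falls to zero quadratically as $\eps\uparrow1/2$.

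\vspace{0.2cm}
\noindent{\bf Oracle bounds.}
An oracle that reveals all reliabilities accounts only for the term $s_\eps/q$. An oracle that reveals all the other labels corresponds to putting $\chi=1$, which gives $s_\eps\ell_0$. By Proposition~\ref{pro:profile}$(c)$, the true budget can exceed this by a factor arbitrarily close to four. Neither oracle detects the advantage of irregular degrees.

\vspace{0.2cm}
\noindent{\bf The hypothesis of Theorem~\ref{thm:exact}.}
Some hypothesis is needed. The spammer-hammer crowd has $\theta=1$ with probability $q$ and $\theta=0$ otherwise. It requires $(1-o(1))\,q^{-1}\log(1/(2\eps))$ queries per task \cite{KOS}. For fixed $\rho$ and $\eps$ near $1/2$ this exceeds $B(\eps,\rho)/q$, so the beta crowd is no longer least favorable in $\cF_q$.

\section{Proof of main results}

We write $C$ for constants that do not depend on $q$, $r$, $m$ or the graph.

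\subsection{Preliminaries}

The function $\cE$ is convex and strictly decreasing, because $-\cE'(s)=e^{-s/2}/(2\sqrt{2\pi s})$. A Gaussian change of measure gives $1-\phi(s)=e^{-s/2}\,\E[\operatorname{sech}(\sqrt sZ)]$. Now $\operatorname{sech}$ is the characteristic function of a variable $w$ with density $\frac12\operatorname{sech}(\pi w/2)$ and variance one. Therefore
\begin{equation}\label{eq:laplace}
1-\phi(s)=\E[e^{-s\omega}],\qquad \omega=(1+w^2)/2.
\end{equation}
So $\phi$ is increasing and strictly concave, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi(\infty)=1$. The posterior mean of the Gaussian channel has first absolute moment $1-2\cE(s)$, and hence $\phi(s_\eps)\ge(1-2\eps)^2$.

\begin{lemma}\label{lem:B}
Every profile with $\E[\cE(S)]\le\eps$ has $\E[S]\ge s_\eps$ and $\chi(S)\ge\phi(s_\eps/2)/2$. Moreover,
\[
s_\eps\ell_0\ \le\ \frac{B(\eps,\rho)}q\ \le\ \frac{\Breg(\eps,\rho)}q\ \le\ \frac{s_\eps}{\phi(s_\eps)}\,\ell_0,
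\]
and $B(\eps+\eta,\rho)\ge(1-O(\eta))B(\eps,\rho)$ as $\eta\downarrow0$, uniformly in $\rho$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\sigma:=\E[S]\ge s_\eps$. Also $\E[S\phi(S)]\ge\phi(\sigma/2)\,\E[S;S\ge\sigma/2]\ge\phi(\sigma/2)\,\sigma/2$. The displayed bounds follow from $\chi\le1$ and $\phi\le1$.

The cost is convex in the law of $S$, because $(a,b)\mapsto a^2/b$ is convex. Take a profile of error at most $\eps+\eta$ and mix it with the constant $s_{\eps/2}$, giving the constant the weight $2\eta/\eps$. The mixture has error at most $\eps$. Thus $B(\eps,\rho)\le B(\eps+\eta,\rho)+(2\eta/\eps)\Breg(\eps/2,\rho)$, and the displayed bounds finish the proof.
\end{proof}

The next lemma describes one task whose answers have known strengths. Let $t$ be a uniform sign. Given $t$, let $A_1,\dots,A_d$ be independent signs with means $ta_1,\dots,ta_d$. Write $e(a)$ for the Bayes error, and put $x(a)=\E[\E[t|A]^2]$. The proof is in Section~\ref{sec:combine}.

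\begin{lemma}\label{lem:combine}
Let $0\le s<\infty$.
\begin{itemize}
\item[$(a)$] If $\max_j|a_j|\to0$ and $\sum_ja_j^2\to s$, then $e(a)\to\cE(s)$ and $x(a)\to\phi(s)$.
\item[$(b)$] Let $d\to\infty$, and let the $a_j\in[-1,1]$ be i.i.d.\ with $\liminf d\,\E[a_1^2]\ge s$. Then $\liminf\E[x(a)]\ge\phi(s)$.
\item[$(c)$] In the setting of $(b)$, if $s\ge1+2\sqrt2$, then also $\limsup\E[e(a)]\le\cE(s)$.
\end{itemize}
\end{lemma}

\subsection{Proof of the lower bound in Theorem~\ref{thm:lower}}

Draw the labels independently and uniformly, and the workers from $\cB_q$. Some realization of the allocation has average Bayes error at most $\eps$. Fix that graph, and discard its empty batches.

We give the estimator free side information. Draw $\tau$ and $\tau'$ independently and uniformly from $[0,\sqrt r]$ and $[0,\sqrt q]$. Each worker $j$ answers $N_j\sim{\rm Poisson}(\tau)$ extra test questions, and we are told which of these answers are correct. Each label $t_i$ is announced ${\rm Poisson}(\tau')$ times. The counts are independent given $(\tau,\tau')$. Let $Y$ consist of the answers $A$, the side information and $(\tau,\tau')$. Let $e_i$ be the Bayes error for $t_i$ given $Y$, so that $\frac1m\sum_ie_i\le\eps$. Define
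\[
x_i=\E\big[\E[t_i|Y]^2\big],\qquad y_j=\E\big[\E[\theta_j|Y]^2\big],\qquad s_i=\sum_{j\in\partial i}y_j.
\]
The following lemma is proved in Section~\ref{sec:de}.

\begin{lemma}\label{lem:de}
Fix $\eta\in(0,1)$ and $D>0$. If $q$ is small enough and $r$ is large enough, depending only on $\eta$ and $D$, then on every graph with batches of size at most $r$,
\begin{align}
&x_i\le\phi(s_i)+\eta\quad\text{and}\quad e_i\ge\cE(s_i)-\eta&&\text{for every task with }|\partial i|\le D\ell_0,\label{eq:task}\\
&y_j\le(1+\eta)\,\psi\Big(\eta+\frac1r\sum_{i\in\partial j}x_i\Big)&&\text{for every worker.}\label{eq:worker}
\end{align}
\end{lemma}

By Lemma~\ref{lem:B} we may assume that $\ell\le b\ell_0$, where $b=s_\eps/\phi(s_\eps)$. Take $\eta$ small and $D=b/\eta$. Call a task {\em heavy} if its degree exceeds $D\ell_0$, and {\em light} otherwise. At most $\eta m$ tasks are heavy. Put $X_i=1$ for heavy tasks and $X_i=\phi(s_i)$ for light tasks. Let
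\[
w_j=2\eta+\frac1{|\partial j|}\sum_{i\in\partial j}X_i,\qquad
\sigma=\frac1m\sum_is_i,\qquad
\bar x=\frac{\sum_is_iX_i}{\sum_is_i}.
\]
Since $|\partial j|\le r$, Lemma~\ref{lem:de} gives $y_j\le(1+\eta)\psi(w_j)$. Equivalently,
\[
(1+\eta)\,q\ \ge\ y_j\Big(1+\frac1{\rho w_j}\Big).
\]
Multiply by $|\partial j|/m$ and sum over $j$. The weights $|\partial j|\,y_j/(m\sigma)$ sum to one, and the mean of $w_j$ under these weights is $\bar x+2\eta$. By the convexity of $1/w$,
\begin{equation}\label{eq:count}
(1+\eta)\,q\ell\ \ge\ \sigma\Big(1+\frac1{\rho(\bar x+2\eta)}\Big).
\end{equation}

We now read off a profile from the graph. Take $\Lambda\ge\max_is_i$ with $\phi(\Lambda)\ge1-\eta$, and pick a task $i$ uniformly. If it is light, set $S=s_i$. If it is heavy, set $S=\Lambda$ with probability $s_i/\Lambda$, and $S=0$ otherwise. Then
\[
\E[S]=\sigma,\qquad \chi(S)\ge\bar x-\eta,\qquad \E[\cE(S)]\le\eps+2\eta,
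\]
where the last bound uses \eqref{eq:task}. By Lemma~\ref{lem:B}, $\chi(S)$ is bounded below by a positive constant that depends only on $\eps$, once $\eta$ is small. So \eqref{eq:count} gives
\[
q\ell\ge(1-O(\eta))\,\cost_\rho(S)\ge(1-O(\eta))\,B(\eps+2\eta,\rho)\ge(1-O(\eta))\,B(\eps,\rho).
\]
This proves the first claim.

If every degree is at most $\ell$, then every task is light. Let $s^*=\max_is_i$. By \eqref{eq:task}, $s^*\ge s_{\eps+\eta}$. By \eqref{eq:task} and \eqref{eq:worker}, $s^*\le\ell(1+\eta)\psi(\phi(s^*)+2\eta)$. That is,
\[
(1+\eta)\,q\ell\ \ge\ s^*+\frac{s^*}{\rho\,(\phi(s^*)+2\eta)}.
\]
The right side increases with $s^*$, by the concavity of $\phi$. Replacing $s^*$ by $s_{\eps+\eta}$ and taking $\eta$ small proves the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:de}}\label{sec:de}

\noindent{\bf Decoupling.}
We first prove a variant of \cite[Lemma 3.1]{Mon} that controls the joint law of a whole neighborhood.

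Let $V=(V_k)_{k\in K}$ be finitely many random variables in $[-1,1]$, and let $H$ be any data. Given $(V,H)$, let $U_k^{(l)}$, for $k\in K$ and $l\ge0$, be independent signs with means $V_k$. For $k$ in a subset $K_0\subseteq K$, let $R_k=\zeta_kU_k^{(0)}$. Here the $\zeta_k$ are i.i.d.\ signs with mean $c$, independent of everything else. For $\lambda\ge0$, let $P_\lambda$ consist of independent ${\rm Poisson}(\lambda)$ counts $n_k$, together with the values $U_k^{(1)},\dots,U_k^{(n_k)}$, for all $k\in K$. Let $\Delta(\lambda)$ be the expected Kullback--Leibler divergence of the conditional law of $R$ given $(H,P_\lambda)$ from the product of its marginals.

\begin{lemma}\label{lem:decouple}
For every $T>0$, we have $\int_0^T\Delta(\lambda)\,d\lambda\le c^2\,I(R;P_T\,|\,H)$.
\end{lemma}

\begin{proof}
Order $K_0$. By the chain rule, $\Delta(\lambda)=\sum_{k\in K_0}I(R_{<k};R_k\,|\,H,P_\lambda)$. Multiplying a sign by an independent sign of mean $c$ contracts its mutual information with any other variable by a factor of at most $c^2$ \cite{AG}. Also, $U_k^{(0)}$ and $U_k^{(n_k+1)}$ have the same joint law with $(R_{<k},H,P_\lambda)$. Hence
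\[
\Delta(\lambda)\le c^2\sum_{k\in K_0}I\big(R_{<k};U_k^{(n_k+1)}\,\big|\,H,P_\lambda\big)\le c^2\sum_{k\in K}I\big(R;U_k^{(n_k+1)}\,\big|\,H,P_\lambda\big).
\]
A bounded function $\Phi$ of the counts satisfies $\frac d{d\lambda}\E[\Phi(n)]=\sum_k\E[\Phi(n+{\bf 1}_k)-\Phi(n)]$. Take $\Phi(n)$ to be the mutual information, given $H$, between $R$ and the values revealed under the counts $n$. By the chain rule, the last sum in the display equals $\frac d{d\lambda}I(R;P_\lambda\,|\,H)$. Integrating proves the lemma.
\end{proof}

\noindent{\bf A moment bound.}
Suppose that $n$ answers of a worker from $\cB_q$ are graded, with $\xi_l=1$ for a correct answer and $\xi_l=-1$ otherwise. By conjugacy, her posterior mean is $\tilde\theta=q(1+\sum_l\xi_l)/(1+qn)$. Conditioning on $\theta$ gives $\E(1+\sum_l\xi_l)^4\le C(1+n^2+n^4q^2)$, so
\[
\E[\tilde\theta^4]\le C\Big(\frac{q^2(1+n)}{1+qn}\Big)^2.
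\]
The fraction increases with $n$, and it is at most $(1+r+N)/(r\ell_0)$ when $n\le r+N$. Average over a Poisson variable $N$ of mean at most $\sqrt r$. This gives
\begin{equation}\label{eq:moment}
\E[\tilde\theta^4]\le C/\ell_0^2,\qquad \E[\tilde\theta^2]\le C/\ell_0.
\end{equation}
The variable $\E[\theta_j|Y,t]$ is of this form. By Jensen's inequality, \eqref{eq:moment} also holds for the posterior mean of $\theta_j$ given any part of $Y$.

\vspace{0.2cm}
\noindent{\bf Task nodes.}
Fix $i$ with $|\partial i|\le D\ell_0$. Let $\cG$ be $Y$ without the answers on task $i$ and without the announcements of $t_i$. Put $R_j=t_iA_{ij}$ and $a_j=\E[\theta_j|\cG]=\E[R_j|\cG]$. The label $t_i$ is independent of $(\cG,R)$.

Apply Lemma~\ref{lem:decouple} with $V=\theta$, $K_0=\partial i$, $c=1$ and $T=\sqrt r$. Here $P_\lambda$ is the set of test results, and $H$ is $\cG$ without $\tau$ and the test results. Let $\Xi_j$ be the grades of all answers of worker $j$ other than $A_{ij}$, including her tests at rate $T$. The pair $(H,P_T)$ is a function of $\Xi=(\Xi_j)_{j\in\partial i}$ and of variables independent of $(R,\Xi)$. The pairs $(R_j,\Xi_j)$ are independent. So, by \eqref{eq:moment},
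\[
I(R;P_T\,|\,H)\le\sum_{j\in\partial i}I(R_j;\Xi_j)\le\sum_{j\in\partial i}\E\big[\E[\theta_j|\Xi_j]^2\big]\le CD.
\]
The middle step uses that a sign of mean $v$ has divergence at most $v^2$ from a uniform sign. Since $\tau$ is uniform on $[0,T]$, we obtain $\E[\Delta(\tau)]\le CD/\sqrt r$.

By Pinsker's inequality, the law of $(t_i,\cG,(A_{ij})_j)$ is within $o(1)$ in total variation of the law under which the $A_{ij}$ are independent given $(t_i,\cG)$, with means $t_ia_j$. The label $t_i$ is announced with probability at most $\sqrt q$. Both $e_i$ and $1-x_i$ are Bayes risks for bounded losses. Therefore
\[
e_i\ge\E[e(a)]-o(1),\qquad x_i\le\E[x(a)]+o(1).
\]
By \eqref{eq:moment}, $\E[\max_ja_j^4]\le CD/\ell_0\to0$ and $\E[\sum_ja_j^2]\le CD$. The convergence in Lemma~\ref{lem:combine}$(a)$ is uniform when $\sum_ja_j^2$ is bounded, by compactness. Markov's inequality therefore lets us replace $e(a)$ and $x(a)$ by $\cE(\sum_ja_j^2)$ and $\phi(\sum_ja_j^2)$, at a cost of $o(1)$. Finally, $\E[a_j^2]\le y_j$ because $\cG$ is part of $Y$. Jensen's inequality and monotonicity now give \eqref{eq:task}. None of the error terms depends on the graph.

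\vspace{0.2cm}
\noindent{\bf Worker nodes.}
If $\rho\ge\eta^{-2}$, then $y_j\le q\le(1+\eta)\psi(\eta)$ and we are done. So assume that $\rho<\eta^{-2}$.

Write $\theta=\theta_j$. Let $\cG$ be $Y$ without the answers and test results of worker $j$, but with the count $N_j$. Then $(\cG,t)$ is independent of $\theta$. Put $u_i=\E[t_i|\cG]$, so that $\E[u_i^2]\le x_i$. Let $\prob'$ be the law of $(\theta,Y)$ obtained by making the $A_{ij}$, $i\in\partial j$, conditionally independent with means $\theta u_i$, and leaving everything else unchanged.

Condition on $\theta$, and apply Lemma~\ref{lem:decouple} with $V=t$, $K_0=\partial j$, $R_i=A_{ij}$, $c=\theta$ and $T=\sqrt q$. Now $P_\lambda$ is the set of announcements, and $H$ is $\cG$ without $\tau'$ and the announcements. We have $I(R;P_T|H)\le I(R;t|H)\le r\theta^2$. Averaging over $\theta$ gives
\begin{equation}\label{eq:kl}
{\rm KL}(\prob\,\|\,\prob')\le r\,\E[\theta^4]/\sqrt q\le3\rho\sqrt q.
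\end{equation}

Under $\prob'$ we use a weighted van Trees inequality \cite{GL}, which we derive here. Let $\nu$ be the density of $\theta$. The function $(1-\theta^2)\nu$ vanishes at $\pm1$ and has derivative $(1-\theta/q)\nu$. Let $L_\theta$ be the likelihood under $\prob'$ of the answers and test results of worker $j$, given $\cG$. Put
\[
\Psi=\frac{\partial_\theta\big((1-\theta^2)\nu L_\theta\big)}{\nu L_\theta}=1-\frac\theta q+(1-\theta^2)\,\partial_\theta\log L_\theta,
\qquad z=\sqrt r+\sum_{i\in\partial j}x_i.
\]
For a bounded function $h=h(Y)$, integration by parts gives $\E'[(h-\theta)\Psi]=1-q$. The score $\partial_\theta\log L_\theta$ has conditional mean zero. An answer of mean $\theta u$ has Fisher information $u^2/(1-\theta^2u^2)\le u^2/(1-\theta^2)$, and a test result is the case $u=1$. Hence $\E'[\Psi^2]\le(1-q)(1/q+z)$. By the Cauchy--Schwarz inequality, $\E'(h-\theta)^2\ge q(1-q)/(1+qz)$. For $G=2\theta h-h^2$ this says that
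\begin{equation}\label{eq:vt}
\E'[G]\le\frac{q^2(1+z)}{1+qz}\le\psi(z/r)+q^2.
\end{equation}

It remains to pass from $\prob'$ to $\prob$ with an error of $o(1/\ell_0)$. Let $\hat\theta=\E[\theta|Y]$ and $M=q^{-1/8}$. Let $h$ be $\hat\theta$ clipped at $\pm\sqrt{M/\ell_0}$. By \eqref{eq:moment},
\[
\E[G]=y_j-\E(\hat\theta-h)^2\ge y_j-\frac{\ell_0}M\,\E[\hat\theta^4]\ge y_j-\frac{Cq^{1/8}}{\ell_0}.
\]
Since $1/\ell_0\le q$, the second moment of $G$ is at most $10M^2q/\ell_0$ under both laws. We also have $\int(\sqrt{d\prob}-\sqrt{d\prob'})^2\le{\rm KL}(\prob\|\prob')$ and $\rho q=(1+\rho)/\ell_0$. The Cauchy--Schwarz inequality and \eqref{eq:kl} therefore give
\[
|\E[G]-\E'[G]|\le\Big(3\rho\sqrt q\cdot\frac{40M^2q}{\ell_0}\Big)^{1/2}\le\frac{11\,q^{1/8}\sqrt{1+\rho}}{\ell_0}.
\]
Finally, $q^2=(q+1/r)/\ell_0$. Combining these bounds with \eqref{eq:vt} gives $y_j\le\psi(z/r)+o(1/\ell_0)$. For large $r$ we have $r^{-1/2}\le\eta$, and concavity gives $\psi(\eta)\ge\eta/\ell_0$. This proves \eqref{eq:worker}.\qed

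\subsection{Proof of the upper bound in Theorem~\ref{thm:upper}}

As $m\to\infty$, the number of queries per task tends to $\E[d(S)]\,r/(r-g)$. Since $\psi(\chi)\le q\to0$, this is the stated budget.

\vspace{0.2cm}
\noindent{\bf Reduction to a tree.}
Flipping a label together with its answers flips the corresponding estimate and changes no other estimate. So the error does not depend on $t$, and we may take the labels to be uniform.

Fix $q$, $r$ and the crowd, and let $m\to\infty$. Because $\E[\theta]>0$, all pilot tasks are labeled correctly with probability tending to one, and $\hat f\to f$ in probability. With the pilot tasks removed, the neighborhood of depth $2k_{\max}$ of a random task converges in law to a tree \cite{RU}. The root has $d(S)$ children, and each worker has $r-g-1$ children. Each other interior task has $d(s)-1$ children, where $s$ is chosen with probability proportional to $d(s)\prob(S=s)$.

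On this tree, with $\hat f=f$, the messages $u_{i\to j}$ and $a_{j\to i}$ are the posterior means of $t_i$ and $\theta_j$ given the data below these nodes. The data take finitely many values. At each value of positive probability the denominators are positive, so the messages are continuous in $\hat f$ at $f$. The error therefore converges to the Bayes error at the root.

\vspace{0.2cm}
\noindent{\bf Density evolution.}
Let $x^{(k)}$ and $y^{(k)}$ be the second moments of the messages $u$ from non-pilot tasks and of the messages $a$, in iteration $k$. Thus $x^{(0)}=0$. For a worker $j$ with parent $i$, consider the linear statistic used in \cite{KOS}:
\[
W_j=\sum_{i'\in\partial j\setminus i}A_{i'j}\,u^{(k-1)}_{i'\to j},\qquad
z=\sum_{i'\in\partial j\setminus i}\E\big[(u^{(k-1)}_{i'\to j})^2\big]=g+(r-g-1)\,x^{(k-1)}.
\]
Given $\theta_j$, the terms of $W_j$ are independent and bounded by one, and their means are $\theta_j\E[(u^{(k-1)}_{i'\to j})^2]$. Hence
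\begin{equation}\label{eq:W}
\E[\theta_jW_j]=qz,\qquad (1-q)z+qz^2\le\E[W_j^2]\le z+qz^2,\qquad \E[W_j^4]\le C(r^2+r^4\,\E[\theta^4]).
\end{equation}
Since $\E[a_{j\to i}W_j]=\E[\theta_jW_j]$, the Cauchy--Schwarz inequality gives $y^{(k)}\ge\psi(z/r)$ for every crowd.

Let $b_k=\min\{\chi,1-(1-\eta)^k\}$. We show by induction that $x^{(k)}\ge b_k-o(1)$. If this holds for $k-1$, then $z/r\ge\eta+(1-\eta)b_{k-1}-o(1)\ge b_k-o(1)$. By the concavity of $\psi$, each positive value $s$ of $S$ satisfies
\begin{equation}\label{eq:snr}
(d(s)-1)\,y^{(k)}\ \ge\ (d(s)-1)\,\psi(z/r)\ \ge\ s\,b_k/\chi-o(1).
\end{equation}
Lemma~\ref{lem:combine}$(b)$ and the concavity of $\phi$ then give
\[
x^{(k)}\ge\frac{\E[S\,\phi(Sb_k/\chi)]}{\E[S]}-o(1)\ge\frac{b_k}\chi\cdot\frac{\E[S\phi(S)]}{\E[S]}-o(1)=b_k-o(1).
\]

\vspace{0.2cm}
\noindent{\bf The final decision.}
Take $k=k_{\max}$, so that $b_k=\chi$. A root with $s=0$ has error $\cE(0)$. Consider a root of degree $d=d(s)$ with $s>0$. In case $(i)$, its error is at most $\cE(s)+o(1)$ by \eqref{eq:snr} and Lemma~\ref{lem:combine}$(c)$.

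In case $(ii)$, its Bayes error is at most $\prob(\sum_{j\in\partial i}X_j\le0)$, where the $X_j=t_iA_{ij}W_j$ are i.i.d. By \eqref{eq:W} they have mean $qz$, and
\[
(1-q)\,z(1+qz)\le\Var(X_j)\le z(1+qz).
\]
We have $z\ge\eta r$ and $d\ge s\ell_0$, so
\[
\frac{\E(X_j-\E X_j)^4}{d\,\Var(X_j)^2}\le C\,\frac{1+r^2\,\E[\theta^4]}{\ell_0(1+\rho)^2}\le C\Big(q+\Big(\frac\rho{1+\rho}\Big)^3\,\frac{\E[\theta^4]}q\Big)\to0.
\]
Here we used $\E[\theta^4]\le q$. By Lyapunov's central limit theorem and \eqref{eq:snr}, the error is at most $\cE(d\,\psi(z/r))+o(1)\le\cE(s)+o(1)$. Averaging over $S$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:combine}}\label{sec:combine}

$(a)$ The posterior mean of $t$ is $\tanh L$, where $L=\sum_jA_j\artanh a_j$. Given $t=1$, the summands are uniformly small, and the mean and the variance of $L$ both tend to $s$. So $L$ converges in law to $s+\sqrt sZ$. The claim follows because $e(a)=\frac12\E[1-|\tanh L|]$ and $x(a)=\E[\tanh^2L]$, and the same formulas hold for the Gaussian channel.

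\vspace{0.1cm}
$(b)$ This rests on a known extremal property of the binary symmetric channel; see \cite{RP}. Suppose that the other answers give the posterior mean $u$, with $|u|<1$. After one more answer of strength $a_j$, the expected posterior variance is $(1-u^2)(1-a_j^2)/(1-u^2a_j^2)$. This is concave and decreasing in $a_j^2$. So $\E[x(a)]$ does not increase when we replace the $a_j$, one at a time, by the constant $\min\{s/d,\E[a_1^2]\}^{1/2}$. Now apply $(a)$.

\vspace{0.1cm}
$(c)$ Flipping the answers at random scales the $a_j$ down and cannot reduce the error. So we may assume that $d\,\E[a_1^2]\to s$. We may also assume that $a_j\ge0$.

For likelihoods $P_\pm$, put $L=\frac12\log(P_+/P_-)$. Then $\min\{P_+,P_-\}=\sqrt{P_+P_-}\,e^{-|L|}$, and $e^{-|L|}=\frac1\pi\int e^{{\rm i}wL}(1+w^2)^{-1}dw$. It follows that
\[
\E[e(a)]=\frac1{2\pi}\int_{\mathbb R}\frac{\big(1-\E[a_1^2\,h_{a_1}(w)]\big)^d}{1+w^2}\,dw,\qquad
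h_\alpha(w)=\frac{1-\sqrt{1-\alpha^2}\cos(w\artanh\alpha)}{\alpha^2},
\]
where $h_1=1$. We have $0\le h_\alpha(w)\le C(1+w^2)$ for all $\alpha\in(0,1]$. Let $\nu$ be the law of $a_1$ reweighted by $a_1^2$. The numerator in the integral is bounded by one in absolute value. For each $w$, it equals $\exp(-s\int h_\alpha(w)\,\nu(d\alpha))+o(1)$. By dominated convergence and Jensen's inequality,
\[
\limsup\E[e(a)]\le\sup_{0<\alpha\le1}\cE_\alpha(s),\qquad
\cE_\alpha(s)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-sh_\alpha(w)}}{1+w^2}\,dw.
\]

By the same integral formula, $\cE_\alpha(s)$ is the Bayes error from a ${\rm Poisson}(\lambda)$ number of answers of strength $\alpha$, where $\lambda=s/\alpha^2$. One more answer lowers this error only when the vote is tied, and then by $\alpha/2$. A tie has probability $e^{-\lambda}I_0(z)$, where $z=\lambda\sqrt{1-\alpha^2}$ and $I_n$ is the modified Bessel function. So $-\cE_\alpha'(s)=e^{-\lambda}I_0(z)/(2\alpha)$. Put $c=s/2$ and $v=\lambda-c=\sqrt{z^2+c^2}$. Then
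\[
\frac{\cE_\alpha'(s)}{\cE'(s)}=\Gamma(z):=\sqrt{2\pi(v+c)}\;e^{-v}I_0(z).
\]
For fixed $c$, we have $\Gamma(z)\to1$ as $z\to\infty$, and
\[
(\log\Gamma)'(z)=\frac{I_1(z)}{I_0(z)}-z\Big/\Big(v+\frac12-\frac{2c-1}{2(2v+2c-1)}\Big).
\]
Amos \cite{Amos} proved that $I_1(z)/I_0(z)\ge z/(\frac12+\sqrt{z^2+9/4})$ for all $z\ge0$. The condition $s\ge1+2\sqrt2$ gives $c^2-9/4\ge c-1/2$. Therefore
\[
\sqrt{z^2+9/4}\ \le\ v-\frac{c^2-9/4}{2v}\ \le\ v-\frac{2c-1}{2(2v+2c-1)}.
\]
So $\Gamma$ is nondecreasing, and hence $\Gamma\le1$. This shows that $-\cE_\alpha'\le-\cE'$ on $[1+2\sqrt2,\infty)$. Both functions vanish at infinity, so integration gives $\cE_\alpha(s)\le\cE(s)$.\qed

\subsection{Proof of Proposition~\ref{pro:profile}}

For any $x_0>0$, the tangent bound $1/\chi\ge2/x_0-\chi/x_0^2$ gives
\begin{equation}\label{eq:tangent}
\cost_\rho(S)\ \ge\ \frac1{\rho x_0^2}\,\E\big[S\,\big(\gamma(x_0)+1-\phi(S)\big)\big],
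\end{equation}
with equality when $\chi(S)=x_0$.

\vspace{0.1cm}
$(a)$ Take $x_0=x$. Put $\gamma=\gamma(x)$ and $c(u)=u(\gamma+1-\phi(u))$. It suffices to show that $\E[c(S)]\ge c(s)$ whenever $\E[\cE(S)]\le\eps$. By \eqref{eq:laplace}, with $v=u\omega$,
\[
c'(u)=\gamma+\E[(1-v)e^{-v}],\qquad 2uc''(u)+c'(u)=\gamma+\E[(2v^2-5v+1)e^{-v}].
\]
We have $(1-v)e^{-v}\ge-e^{-2}$. The minimum of $(2v^2-5v+1)e^{-v}$ is attained at $v=(9-\sqrt{33})/4$ and exceeds $-0.78$. So both displayed quantities are positive when $\gamma\ge4/5$. Since $\cE''/\cE'=-(1+u)/(2u)$,
\[
\Big(\frac{c'}{-\cE'}\Big)'=\frac{2uc''+(1+u)c'}{-2u\,\cE'}>0.
\]
Put $\lambda=-c'(s)/\cE'(s)>0$. Then $c+\lambda\cE$ decreases on $[0,s]$ and increases on $[s,\infty)$. Hence
\[
\E[c(S)]\ge c(s)+\lambda\big(\eps-\E[\cE(S)]\big)\ge c(s).
\]
If $\eps\le1/40$, then $x\ge0.95^2$, and so $\gamma\ge2x-1>4/5$.

\vspace{0.1cm}
$(b)$ Here $x<x_*$. Let $S=\Lambda$ with probability $\beta/\Lambda$, and $S=s$ otherwise. For $\Lambda\ge\max\{s,\beta\}$, this profile has error at most $\eps$. As $\Lambda\to\infty$, we have $\chi(S)\to\chi=(sx+\beta)/(s+\beta)$, and the cost tends to
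\[
s(1-x)\,\frac{1+\rho\chi}{\rho\chi(1-\chi)}.
\]
As $\beta$ ranges over $[0,\infty)$, $\chi$ ranges over $[x,1)$. At $\chi=x$ the expression equals $\Breg(\eps,\rho)$. Its derivative in $\chi$ has the sign of $\gamma(\chi)$. So it is strictly smaller at $\chi=x_*$, where it equals $s(1-x)/(\rho x_*^2)$.

\vspace{0.1cm}
$(c)$ In this part, asymptotic notation refers to $\eps\uparrow1/2$. We have $s\sim2\pi(1/2-\eps)^2$ and $x\sim s$. This gives the limit of $\Breg$, and the upper bound on $B$ follows from $(b)$.

For the lower bound it suffices to consider profiles with $\E[S]=O(s)$. Fix $\eta>0$, so that $\prob(S>\eta)=O(s)$. Since $1/2-\cE(u)\le\sqrt{u/(2\pi)}$, the error constraint gives $\E[\sqrt S;S\le\eta]\ge(1-o(1))\sqrt s$. Hence $\E[S;S\le\eta]\ge(1-o(1))s$. Now \eqref{eq:tangent} with $x_0=x_*$ gives
\[
\cost_\rho(S)\ge(1-o(1))\,(1-\phi(\eta))\,s/(\rho x_*^2).
\]
Letting $\eta\to0$ finishes the proof.\qed

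\subsection{Proof of Theorem~\ref{thm:exact}}

A sequence of schemes that is admissible for $\ell^*$ has error at most $\eps+\eta$ on $\cB_q$ once $m$ is large. Theorem~\ref{thm:lower} and Lemma~\ref{lem:B} therefore give the lower bound.

For the upper bound, it suffices to treat subsequences along which $\lambda=\rho/(1+\rho)$ converges in $[0,1]$. We have
\[
\frac{\cost_\rho(S)}{q\ell_0}=\E[S]\Big(\lambda+\frac{1-\lambda}{\chi(S)}\Big).
\]
By Lemma~\ref{lem:B}, $1/\chi(S)$ lies between one and a constant for all profiles of error at most $\eps$. So, given $\eta$, a single such profile $S$ satisfies $\cost_\rho(S)\le(1+\eta)B(\eps,\rho)$ along the tail of the subsequence. If $\eps\le1/40$, Proposition~\ref{pro:profile}$(a)$ lets us take $S=s_\eps$, and $s_\eps>3.84>1+2\sqrt2$.

The profile $(1+\eta)S$ has error strictly below $\eps$, and it costs at most $1+\eta$ times as much as $S$. Theorem~\ref{thm:upper} applies to it, through $(i)$ if $\eps\le1/40$ and through $(ii)$ otherwise. That theorem allows any sequence of crowds, so its error term is uniform over $\cF_{q,\kappa}$. Hence
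\[
\ell^*(\cF_{q,\kappa},r,\eps)\le(1+o(1))\,\frac{(1+\eta)^2}{1-\eta}\cdot\frac{B(\eps,\rho)}q.
\]
Since $\eta$ is arbitrary, the theorem follows.\qed

\section{Conclusion}

Several cases lie outside our results.

{\em 1. Bounded batches.} The decoupling at task nodes needs $r\to\infty$. We do not know the exact budget at a fixed $\eps$ when $r$ is fixed.

{\em 2. Other crowds.} When $\eps>1/40$ and both $\kappa$ and $\rho$ stay bounded away from zero, we prove only that $B(\eps,\rho)/q$ is a lower bound. Section~\ref{sec:discuss} shows that it is then not always tight. Also, the crowd $\cB_q$ contains workers with $p<1/2$, as the model permits. Our lower bound does not apply to classes that exclude such workers.

{\em 3. The boundary of regularity.} Proposition~\ref{pro:profile} does not decide whether the constant profile is optimal when $0\le\gamma(\phi(s_\eps))<4/5$.

{\em 4. Adaptive allocation.} Lemma~\ref{lem:de} uses that the graph is independent of the answers. It would be interesting to find an analogue that gives the exact adaptive budget at a fixed error.

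\end{document}
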